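# HOW MUCH CAN THE DOUBLY POSITIVE RELAXATION TIGHTEN THE BASIC SDP BOUND?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary quadratic maximization, Fu, Ge and Ye proved that the doubly-positive semidefinite programming (SDP) bound is at least $2/\pi$ times the basic SDP bound when the objective matrix is positive semidefinite, and at least $0.878$ times it when the matrix is a Laplacian with nonnegative weights. We prove that the best constant is $8/9$ in both cases, so the largest possible tightening is about 11% rather than 36%. We then improve both of their constants for stronger models. With all McCormick inequalities, the best constant is $32/(25+5\sqrt5)$ for Laplacians and lies between $0.8311$ and $0.8398$ for positive semidefinite matrices. With all triangle inequalities, it is $2/3$ for positive semidefinite matrices, and for Laplacians it exceeds the Goemans–Williamson constant by a positive amount smaller than $0.00012$. Finally, for box-constrained programs with a positive semidefinite objective matrix, the best doubly-positive constant is $8/9$, $1/2$ or $0$ according as the quadratic equality constraints are diagonal and homogeneous, homogeneous, or arbitrary.

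*Mathematics subject classification:* 90C20, 90C22, 90C26.

*Key words:* Doubly nonnegative matrix, Semidefinite programming, McCormick inequalities, Triangle inequalities.

## 1. Introduction

We study the quadratically constrained quadratic program (QCQP)

$$\begin{aligned}\text{Maximize}\quad&\begin{bmatrix}1\\x\end{bmatrix}^TQ\begin{bmatrix}1\\x\end{bmatrix}\\ \text{Subject to}\quad&x^TQ_ix+c_i^Tx=b_i,\quad i=1,\dots,m,\\&-e\le x\le e,\end{aligned}\tag{1.1}$$

where $x\in\Re^n$, all matrices are symmetric, and $e$ denotes an all-ones vector. The problem is assumed feasible, and the rows of $Q$ are numbered $0,1,\dots,n$. Its basic SDP relaxation is

$$\begin{aligned}v_b^*:=\quad\text{Maximize}\quad&Q\cdot Z\\ \text{Subject to}\quad&Q_i\cdot X+c_i^Tx=b_i,\quad i=1,\dots,m,\\&X_{jj}\le1,\quad j=1,\dots,n,\\&Z=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\succeq0.\end{aligned}\tag{1.2}$$

The *doubly-positive* relaxation moves the box to $[0,1]^n$ and also requires the lifted matrix to be entrywise nonnegative. By [7, Theorem 2.1], its value $v_p^*$ equals that of (1.2) with the cuts

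$$1+Z_{0i}+Z_{0j}+Z_{ij}\ge0,\qquad 1\le i<j\le n.\tag{1.3}$$

Related equivalences appear in Guo et al. [9]. Two larger families of cuts are in common use. The McCormick [13], or RLT, inequalities are

$$1+\sigma Z_{0i}+\sigma'Z_{0j}+\sigma\sigma'Z_{ij}\ge0,\qquad 1\le i<j\le n,\quad\sigma,\sigma'\in\{-1,1\},\tag{1.4}$$

and the triangle inequalities are

$$1+\sigma Z_{ki}+\sigma'Z_{kj}+\sigma\sigma'Z_{ij}\ge0,\qquad 0\le k<i<j\le n,\quad\sigma,\sigma'\in\{-1,1\}.\tag{1.5}$$

Write $v_r^*$ and $v_t^*$ for the values of (1.2) with (1.4) and with (1.5), respectively. Then $v_b^*\ge v_p^*\ge v_r^*\ge v_t^*$.

Until Section 5 we treat the *binary* problem, whose constraints are $x_j^2=1$ for all $j$. The feasible set of (1.2) is then

$$\mathcal E=\{Z\succeq0:\ Z_{jj}=1,\ j=0,\dots,n\},$$

the set of Gram matrices of unit vectors $u_0,\dots,u_n$. A *Laplacian* always has nonnegative edge weights. For such a matrix, $Q\cdot Z$ is a nonnegative combination of the numbers $1-Z_{ij}$ on $\mathcal E$.

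Fu, Ge and Ye [7, Theorem 4.1] showed that $v_p^*\ge\frac2\pi v_b^*$ if $Q\succeq0$, and that $v_p^*\ge0.878\,v_b^*$ if $Q$ is a Laplacian. These constants are the rounding guarantees of Nesterov [14] and of Goemans and Williamson [8], the latter being $\alpha_{GW}=0.878567\ldots$. Both are optimal when the comparison is with the binary optimum, by the little Grothendieck inequality and by Feige and Schechtman [5]. A better constant therefore cannot be obtained by rounding to binary points.

The closest other result we know is due to Laurent and Varvitsiotis [12, proof of Theorem 3.6]: multiplying the off-diagonal entries of $Z\in\mathcal E$ by $2/3$ enforces (1.5). This already gives the factor $2/3$ in all three models when $Q\succeq0$. For positive semidefinite matrices of order three, the factor $8/9$ is known; see Gupta et al. [10].

Our aim is to find the best constants that hold in every dimension. For $s\in\{p,r,t\}$, let $\alpha_s$ be the infimum of $v_s^*/v_b^*$ over all binary problems with $0\ne Q\succeq0$. Let $\beta_s$ be the same infimum over nonzero Laplacians. We obtain the following values.

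| Model | Positive semidefinite $Q$ | Laplacian $Q$ |
|---|---|---|
| Earlier lower bounds | $2/\pi$ in [7]; $2/3$ from [12] | $\alpha_{GW}$ [7, 8] |
| Doubly positive (1.3) | $\alpha_p=8/9$ | $\beta_p=8/9$ |
| McCormick (1.4) | $0.8311<\alpha_r<0.8398$ | $\beta_r=\frac{32}{25+5\sqrt5}=0.88445\ldots$ |
| Triangle (1.5) | $\alpha_t=2/3$ | $\alpha_{GW}<\beta_t\le\frac3{2+\sqrt2}=0.878679\ldots$ |

Four constants are determined exactly, including the two that correspond to [7, Theorem 4.1]. The constants $\alpha_r$ and $\beta_t$ are only bracketed. Sections 2–4 treat the three models in turn, and Section 5 returns to (1.1).

## 2. The Doubly-Positive SDP Model

For $Z\in\mathcal E$, expanding $\|u_i+u_j+u_k\|^2\ge0$ gives

$$Z_{ij}+Z_{jk}+Z_{ik}\ge-\tfrac32.\tag{2.1}$$

So a point of $\mathcal E$ violates a cut (1.3) by at most $1/2$, while the single matrix $ee^T$ satisfies all of them with slack $4$.

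**Theorem 2.1.** *For the binary problem with any symmetric $Q$,*

$$v_b^*\ge v_p^*\ge\frac89v_b^*+\frac19e^TQe.$$

*In particular, $v_p^*\ge\frac89v_b^*$ whenever $e^TQe\ge0$. Moreover, $\alpha_p=\beta_p=8/9$, and this ratio is attained for every $n\ge2$.*

*Proof.* Take an optimal $Z\in\mathcal E$ and put $Y=\frac89Z+\frac19ee^T\in\mathcal E$. By (2.1),

$$1+Y_{ij}+Y_{jk}+Y_{ik}\ge1-\frac89\cdot\frac32+\frac39=0\tag{2.2}$$

for all $i,j,k$. Hence $Y$ satisfies (1.3), and $v_p^*\ge Q\cdot Y$ is the asserted inequality.

For equality we use the example in [7], the Laplacian of the triangle on $\{0,1,2\}$, and leave the other vertices isolated. Here $Q\cdot Z=6-2(Z_{01}+Z_{02}+Z_{12})$. Three unit vectors with sum zero give $v_b^*\ge9$, while (1.3) gives $v_p^*\le8$. □

By (2.2), the theorem also covers the model with all $O(n^3)$ cuts $1+Z_{ij}+Z_{jk}+Z_{ik}\ge0$, which is discussed in [7, Section 4].

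## 3. The SDP Model with McCormick Cuts

The matrix $ee^T$ has no slack in three of the four inequalities (1.4), so other constructions are needed. We split each Gram vector of $Z$ into a multiple of $u_0$ and a multiple of a unit vector $w_i\perp u_0$, and write $\rho_{ij}=w_i^Tw_j$. The new solutions will be affine in $\rho_{ij}$. The required inequalities then reduce to the planar cases $\rho_{ij}=\pm1$.

### 3.1. Laplacian objectives

Let $|\theta|_*$ be the distance from $\theta$ to $2\pi\mathbb Z$, and put

$$\gamma=\frac{4}{5\sin^2(2\pi/5)}=\frac{32}{25+5\sqrt5},\qquad \mu=\frac15\Big(1-\frac{4\pi}5\cot\frac{2\pi}5\Big),\qquad d(\theta)=\frac{(1-\mu)|\theta|_*+\mu|4\theta|_*}{\pi}.$$

The number $\gamma$ is the max-cut integrality ratio of the five-cycle; see Delorme and Poljak [3]. The next lemma is the known estimate behind the optimal rounding of rank-two solutions, due to Goemans and to Avidor and Zwick; see [1, 15]. We verify it for completeness.

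**Lemma 3.1.** *For every real $\theta$, $d(\theta)\ge\frac\gamma2(1-\cos\theta)$.*

*Proof.* Both sides are even and $2\pi$-periodic, so let $\theta\in[0,\pi]$. We use $0.0366<\mu<0.0367$ and $\gamma<0.8845$.

On $[0,\pi/2]$, convexity gives $(1-\cos\theta)/2\le\theta/\pi$, and $1-\mu>\gamma$.

On $[3\pi/4,\pi]$, the right side is concave, and $d(\theta)=(1-5\mu)\theta/\pi+4\mu$ is its tangent at $4\pi/5$.

Finally, let $\theta=\pi/2+y$ with $0\le y\le\pi/4$. The tangent to the sine at $\arcsin(3/5)$ gives $\sin y\le0.8y+0.0852$. The difference of the two sides is

$$\frac{1-\mu-\gamma}2+\frac{1+3\mu}\pi y-\frac\gamma2\sin y\ge0.0394+0.353y-(0.354y+0.038)>0.\qquad\square$$

We now show that, for the McCormick model, the rank-two guarantee holds in every rank.

**Theorem 3.1.** *For the binary problem with a Laplacian $Q$, $v_r^*\ge\gamma v_b^*$. Equality holds for a five-cycle through vertex $0$, so $\beta_r=\gamma$.*

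*Proof.* Put $g=1-2d$. Since

$$1-\frac2\pi|\theta|_*=\frac8{\pi^2}\sum_{k\ge1,\ k\text{ odd}}\frac{\cos k\theta}{k^2},$$

we have $g(\theta)=\sum_ka_k\cos k\theta$ with $a_k\ge0$ and $\sum_ka_k=1$.

Given $Z\in\mathcal E$, write $u_i=\cos\theta_i\,u_0+\sin\theta_i\,w_i$, with $\theta_0=0$. Let $Z^{(k)}\in\mathcal E$ be the Gram matrix of the vectors $\cos(k\theta_i)u_0+\sin(k\theta_i)w_i$. (Rotating vectors relative to $u_0$ is a device of Feige and Goemans [4].) Then $Y=\sum_ka_kZ^{(k)}$ lies in $\mathcal E$. For all $0\le i,j\le n$,

$$\begin{aligned}Y_{ij}&=\frac{1+\rho_{ij}}2g(\theta_i-\theta_j)+\frac{1-\rho_{ij}}2g(\theta_i+\theta_j),\\ Z_{ij}&=\frac{1+\rho_{ij}}2\cos(\theta_i-\theta_j)+\frac{1-\rho_{ij}}2\cos(\theta_i+\theta_j).\end{aligned}$$

In particular $Y_{0i}=g(\theta_i)$. Lemma 3.1 yields $1-Y_{ij}\ge\gamma(1-Z_{ij})$, and so $Q\cdot Y\ge\gamma\,Q\cdot Z$.

Next we check (1.4). Let $\xi$ be uniform on $[0,2\pi]$. Independently, let $\kappa=4$ with probability $\mu$ and $\kappa=1$ otherwise. The signs $\eta(\theta)=\operatorname{sign}\cos(\xi+\kappa\theta)$ satisfy $\mathrm E[\eta(\theta)\eta(\theta')]=g(\theta-\theta')$. The left side of (1.4) at $Y$ is therefore the combination, with weights $(1\pm\rho_{ij})/2$, of the two nonnegative numbers

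$$\mathrm E\Big[\big(1+\sigma\eta(0)\eta(\theta_i)\big)\big(1+\sigma'\eta(0)\eta(\pm\theta_j)\big)\Big].$$

This proves $v_r^*\ge\gamma v_b^*$.

For the cycle $0,1,2,3,4$ with unit weights, add the cuts

$$1+Z_{01}+Z_{02}+Z_{12}\ge0,\quad1-Z_{02}-Z_{03}+Z_{23}\ge0,\quad1+Z_{03}+Z_{04}+Z_{34}\ge0.$$

The entries of $Z$ on the five edges then sum to at least $-3$, so $v_r^*\le16$. Planar unit vectors at angles $4\pi j/5$ give $v_b^*\ge20\sin^2(2\pi/5)=16/\gamma$. □

### 3.2. Positive semidefinite objectives

Let $\lambda=0.20318\ldots$ be the unique root in $(0,1)$ of $\ln(1/\lambda)=2(1-\lambda)$.

**Lemma 3.2.** *There is a function $\varphi(\tau)=\sum_{k\ge1}a_k\cos(\omega_k\tau)$, with $a_k\ge0$ and $\sum_ka_k=1$, such that*

$$\lambda\varphi(\tau)\le\lambda\exp(\tau)+\exp(-\tau)-1\qquad\text{for all real }\tau.$$

*Proof.* Put $L=\ln(1/\lambda)$ and $\psi(\tau)=\exp(\tau)+\exp(L-\tau)-\exp(L)$. The right side above is $\lambda\psi(\tau)$. The function $\psi$ is convex and symmetric about $L/2$, and $\psi(0)=\psi(L)=1$.

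Let $\varphi$ be the $L$-periodic function that agrees with $\psi$ on $[0,L]$. It is even and continuous. Its mean is zero, because

$$\int_0^L\psi(\tau)\,d\tau=\frac{2(1-\lambda)-L}\lambda=0.$$

With $\omega_k=2\pi k/L$, its remaining Fourier coefficients are

$$a_k=\frac2L\int_0^L\psi(\tau)\cos(\omega_k\tau)\,d\tau=\frac{4(\exp(L)-1)}{L(1+\omega_k^2)}>0.$$

They are summable, so the series converges to $\varphi$ and $\sum_ka_k=\varphi(0)=1$. On $[0,L]$ we have $\varphi=\psi$. Elsewhere $\varphi\le1\le\psi$, the second inequality holding by convexity. □

**Theorem 3.2.** *For every $Z\in\mathcal E$ there is a $Y\in\mathcal E$ satisfying* (1.4) *with $Y\succeq Z/(1+\lambda)$. Furthermore,*

$$0.8311<\frac1{1+\lambda}\le\alpha_r\le2\Big(\frac\pi7+\sin\frac\pi7+2\sin\frac{3\pi}{28}\Big)^{-2}<0.8398.$$

*Proof.* We first construct $Y$. It suffices to treat the case where $x_i=Z_{0i}$ lies in $(-1,1)$ for all $i\ge1$. The general case follows by applying this to $(1-\varepsilon)Z+\varepsilon I$ and using the compactness of $\mathcal E$.

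Write $x_i=\tanh s_i$ and $r_i=1/\cosh s_i$, so that

$$u_i=x_iu_0+r_iw_i,\qquad Z_{ij}=x_ix_j+r_ir_j\rho_{ij},\qquad1\pm x_i=r_i\exp(\pm s_i).$$

With $\varphi$ from Lemma 3.2, define for $1\le i,j\le n$

$$\begin{aligned}K_{ij}&=\sum_ka_k\big[\sin(\omega_ks_i)\sin(\omega_ks_j)+\rho_{ij}\cos(\omega_ks_i)\cos(\omega_ks_j)\big]\\&=\frac{1+\rho_{ij}}2\varphi(s_i-s_j)-\frac{1-\rho_{ij}}2\varphi(s_i+s_j).\end{aligned}$$

The first expression shows that $K\succeq0$ and $K_{ii}=1$. Hence, with $R=\operatorname{diag}(r_1,\dots,r_n)$, both

$$W=\begin{bmatrix}1&-x^T\\-x&xx^T+RKR\end{bmatrix}\qquad\text{and}\qquad Y=\frac{Z+\lambda W}{1+\lambda}$$

belong to $\mathcal E$, and $Y\succeq Z/(1+\lambda)$.

Replacing $(s_i,w_i)$ by $(-s_i,-w_i)$ negates the off-diagonal entries in row and column $i$ of both $Z$ and $W$. So it is enough to verify (1.4) for $\sigma=\sigma'=1$. With $\tau=-(s_i+s_j)$,

$$\begin{aligned}&\frac{1+\lambda}{r_ir_j}\,(1+Y_{0i}+Y_{0j}+Y_{ij})\\&\quad=\exp(-\tau)+\rho_{ij}+\lambda\exp(\tau)+\lambda K_{ij}\\&\quad=\big[\lambda\exp(\tau)+\exp(-\tau)-1-\lambda\varphi(\tau)\big]+\frac{1+\rho_{ij}}2\big[2+\lambda\varphi(s_i-s_j)+\lambda\varphi(\tau)\big].\end{aligned}$$

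The first bracket is nonnegative by Lemma 3.2. The second is nonnegative because $|\varphi|\le1$ and $\lambda<1$. Thus $Y$ satisfies (1.4), and $\alpha_r\ge1/(1+\lambda)$.

Next we prove the upper bound. Let $n\ge3$ and $\omega=\pi/7$. Choose angles $\chi_0<\dots<\chi_n$ with $-\chi_0=\chi_n=\pi/2-\omega$ and with $\chi_1,\dots,\chi_{n-1}$ equally spaced from $-\omega$ to $\omega$. Put $z_k=(\cos\chi_k,\sin\chi_k)^T$ and

$$h_0=\frac{z_0+z_n}2,\qquad h_i=\frac{z_i-z_{i-1}}2\quad(1\le i\le n),\qquad Q_{ij}=h_i^Th_j.$$

Then $Q\succeq0$. For $i\ge1$, the vector $h_i$ has direction $\pi/2+(\chi_{i-1}+\chi_i)/2\in[\pi/4,3\pi/4]$. Hence $Q_{ij}\ge0$ for $i,j\ge1$. We claim that on $\mathcal E$,

$$Q\cdot Z+2\sum_{1\le i<j\le n}Q_{ij}(1-Z_{0i}+Z_{0j}-Z_{ij})=1.\tag{3.1}$$

The terms in $Z_{ij}$ with $1\le i<j$ cancel, so the left side is an affine function of $x=(Z_{01},\dots,Z_{0n})$. Evaluate it at the rank-one matrix for which the first $k$ entries of $x$ are $1$ and the others are $-1$. Each term of the sum vanishes, and

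$$Q\cdot Z=\Big\|h_0+\sum_{i=1}^nx_ih_i\Big\|^2=\|z_k\|^2=1.$$

The points $x$ obtained for $k=0,\dots,n$ are affinely independent, which proves (3.1). Consequently $v_r^*\le1$.

On the other hand, the unit vectors $u_i=h_i/\|h_i\|\in\Re^2$ give

$$v_b^*\ge\Big\|\sum_{i=0}^nh_iu_i^T\Big\|_F^2\ge\frac12\Big(\operatorname{tr}\sum_{i=0}^nh_iu_i^T\Big)^2=\frac12\Big(\sum_{i=0}^n\|h_i\|\Big)^2.$$

The last sum equals

$$\sin\omega+2\sin\Big(\frac\pi4-\omega\Big)+(n-2)\sin\frac\omega{n-2}.$$

As $n\to\infty$, it tends to $\frac\pi7+\sin\frac\pi7+2\sin\frac{3\pi}{28}=1.54324\ldots$, and the upper bound follows. □

## 4. The SDP Model with All Triangle Cuts

For positive semidefinite objectives, we show that the factor obtained from [12] is optimal. Triangle cuts can thus remove a third of the basic bound, whereas McCormick cuts remove less than 17%. Our example uses a root system, as do those of Fishburn and Reeds [6]. Its objective is the sum of squared tournament scores, studied by Kendall and Babington Smith [11].

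**Theorem 4.1.** $\alpha_t=2/3$.

*Proof.* Applying (2.1) to $u_k,\sigma u_i,\sigma'u_j$ shows that $Y=\frac23Z+\frac13I$ satisfies (1.5) for every $Z\in\mathcal E$. Since $Y\succeq\frac23Z$, we have $\alpha_t\ge2/3$.

For the converse, let $k\ge3$ and index $n=\binom k2$ variables by the pairs $a<b$ in $\{1,\dots,k\}$. Denote their Gram vectors by $u_{ab}$, and set $u_{ba}=-u_{ab}$. Define $Q\succeq0$ by

$$Q\cdot Z=\sum_a\Big\|\sum_{b\ne a}u_{ab}\Big\|^2=k(k-1)-2\sum_{a<b<c}\big(u_{ab}^Tu_{bc}+u_{bc}^Tu_{ca}+u_{ca}^Tu_{ab}\big).$$

Under (1.5), each term of the last sum is at least $-1$. Hence $v_t^*\le k(k-1)(k+1)/3$.

Now take $u_{ab}=(e_a-e_b)/\sqrt2$, where the $e_a$ are the coordinate vectors. Each term equals $-3/2$, so $v_b^*\ge k^2(k-1)/2$. The ratio is at most $2(k+1)/(3k)$, which tends to $2/3$. □

For Laplacians, the Goemans–Williamson constant can still be improved, though only slightly. The lower bound below perturbs the hyperplane kernel near its worst angle, an idea used in fixed dimension in [1, 15]. The upper bound uses sphere graphs of the kind introduced in [5], on which Barak et al. [2] estimated the effect of triangle cuts.

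**Theorem 4.2.** $\alpha_{GW}<\beta_t\le3/(2+\sqrt2)$.

*Proof.* For a function $f$ on $[-1,1]$, let $f[Z]$ denote its entrywise application, and put $R_f(y)=(1-f(y))/(1-y)$ for $y<1$. Let $a(y)=\frac2\pi\arcsin y$. We use two facts from [8]:

- For $Z\in\mathcal E$, $a[Z]$ is the second moment matrix of a random sign vector. It therefore satisfies (1.5).
- The minimum of $R_a$ is $\alpha_{GW}$, attained only at $y^*=-0.689\ldots$.

Since $y^*>-1/\sqrt2$, we have $a(y^*)>-1/2$.

Let $h$ be the continuous odd function that is $0$ on $[0,1/2]$, is $1/2$ on $[3/5,1]$, and is affine in between. Then $h(y^*)=-1/2$. If $y_1,y_2,y_3$ are the pairwise inner products of three unit vectors, (2.1) shows that one of them is at least $-1/2$. Hence $h(y_1)+h(y_2)+h(y_3)\ge-1$.

Fix a small $\delta>0$, and choose an odd polynomial $q$ with $|q-(1-3\delta)h|\le\delta$ on $[-1,1]$. Then

$$q(y_1)+q(y_2)+q(y_3)\ge-1,\qquad|q|\le\tfrac12,\qquad q(y^*)<a(y^*).$$

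Because $q$ is odd, the first inequality shows that $q[Z]$ satisfies (1.5) for every $Z\in\mathcal E$.

All odd Taylor coefficients of $a$ are positive. So for small $\varepsilon>0$, the function $f=(1-\varepsilon)a+\varepsilon q$ has nonnegative Taylor coefficients, with sum $f(1)\le1$. By the Schur product theorem,

$$Y=f[Z]+(1-f(1))I\in\mathcal E.$$

This matrix satisfies (1.5), and $1-Y_{ij}\ge(\inf R_f)(1-Z_{ij})$ for all $i,j$. Thus $\beta_t\ge\inf R_f$.

Now $R_q(y^*)>\alpha_{GW}$, and $R_a(y)\to\infty$ as $y\to1$. Hence there are $\eta>0$ and a neighborhood $U$ of $y^*$ such that $R_q\ge\alpha_{GW}+\eta$ on $U$ and $R_a\ge\alpha_{GW}+\eta$ outside $U$. Since $R_q\ge0$ everywhere,

$$\inf R_f\ge\min\{\alpha_{GW}+\varepsilon\eta,\ (1-\varepsilon)(\alpha_{GW}+\eta)\}>\alpha_{GW}$$

for small $\varepsilon$. None of these choices depends on $n$ or $Z$, so the lower bound is proved.

For the upper bound, let $G,G'$ be independent standard Gaussian vectors in $\Re^N$, and put $G_\theta=G\cos\theta+G'\sin\theta$. Given $\varepsilon>0$, the law of large numbers allows us to choose $N$ with

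$$\mathrm E\,\frac{G_0^TG_{3\pi/4}}{\|G_0\|\,\|G_{3\pi/4}\|}\le-\frac1{\sqrt2}+\varepsilon.$$

Take a finite $\varepsilon$-net of the unit sphere, indexed by $0,\dots,n$. Let $\iota(z)$ be the least index of a net point nearest to $z/\|z\|$. For $Z\in\mathcal E$ put

$$F(\theta)=\mathrm E\,Z_{\iota(G_0),\iota(G_\theta)}.$$

The quantity $1-F(3\pi/4)$ is a fixed nonnegative combination of the numbers $1-Z_{ij}$, so it equals $Q\cdot Z$ for a Laplacian $Q$. The Gram matrix of the net gives $v_b^*\ge1+1/\sqrt2-3\varepsilon$.

Now let $Z\in\mathcal E$ satisfy (1.5), with Gram vectors $u_i$. Expanding $z\mapsto u_{\iota(z)}$ in Hermite polynomials gives $F(\theta)=\sum_{k\ge0}A_k\cos^k\theta$, where $A_k\ge0$ is the squared norm of the component of degree $k$. Therefore

$$F(\pi/2)=A_0,\qquad F(\pi/4)+F(3\pi/4)\ge2A_0.$$

Triangle inequalities with repeated indices hold throughout $\mathcal E$. We may thus apply (1.5) to $\iota(G_0),\iota(G_{\pi/4}),\iota(G_{\pi/2})$ and take expectations, which gives $2F(\pi/4)\le1+A_0$. It follows that

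$$F(3\pi/4)\ge2A_0-\frac{1+A_0}2\ge-\frac12.$$

So $v_t^*\le3/2$, and letting $\varepsilon\to0$ finishes the proof. □

## 5. Extensions to Constrained Problems

We return to (1.1). It is remarked in [7] that the factor $2/\pi$ persists under diagonal homogeneous constraints. We give the best doubly-positive factor for that class and for two wider ones.

**Theorem 5.1.** *Let* (1.1) *be feasible and let $Q\succeq0$.*

(i) *If every $Q_i$ is diagonal and every $c_i=0$, then*

$$v_p^*\ge\frac89v_b^*,\qquad v_r^*\ge\frac{v_b^*}{1+\lambda},\qquad v_t^*\ge\frac23v_b^*.$$

*The factors $8/9$ and $2/3$ are best possible.*

(ii) *If every $c_i=0$, then $v_p^*\ge v_r^*\ge\frac12v_b^*$. The factor $1/2$ is best possible for both models, already for $n=4$.*

(iii) *If linear terms are allowed in the constraints, then $v_p^*=0<v_b^*$ can occur with $n=3$.*

*Proof.* (i) Write an optimal solution of (1.2) as $Z=D\hat ZD$, where $\hat Z\in\mathcal E$ and $D$ is diagonal with entries $d_j=\sqrt{Z_{jj}}\in[0,1]$. For each model, the proof of Theorem 2.1, 3.2 or 4.1 gives a matrix $\hat Y\in\mathcal E$ that satisfies its cuts and has $\hat Y\succeq\alpha\hat Z$, where $\alpha$ is the stated factor.

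Put $Y=D\hat YD$. It has the same diagonal as $Z$, so it is feasible for (1.2), and $Y\succeq\alpha Z$. The left side of a cut at $Y$ is

$$1+\sigma d_kd_i\hat Y_{ki}+\sigma'd_kd_j\hat Y_{kj}+\sigma\sigma'd_id_j\hat Y_{ij}.$$

This expression is affine in each of $d_i,d_j,d_k$, so it suffices to check the vertices of $[0,1]^3$. At $(1,1,1)$ it is the same cut at $\hat Y$. At any other vertex at most one product survives, and the value is nonnegative because the entries of $\hat Y$ lie in $[-1,1]$. Thus $Y$ satisfies the cuts. Sharpness follows from the binary case.

(ii) Let $Z$ be optimal for (1.2), and obtain $Z'$ from it by replacing $x$ with $-x$. The matrix $(Z+Z')/2$ is feasible and has $x=0$. It satisfies (1.4) because $|X_{ij}|\le1$. Its value is at least $v_b^*/2$ because $Q\cdot Z'\ge0$.

For sharpness, let $0<\varepsilon<1$ and consider

$$\begin{aligned}\text{Maximize}\quad&\big(1+(x_3+x_4)/2\big)^2\\ \text{Subject to}\quad&\big(x_1+x_2+\varepsilon(x_3+x_4)\big)^2=0,\\&x_j^2=1,\quad j=1,\dots,4.\end{aligned}$$

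The point $(1,-1,1,-1)$ is feasible. Put $s=(u_3+u_4)/2$. The basic relaxation maximizes $\|u_0+s\|^2$ over unit vectors with $u_1+u_2=-2\varepsilon s$. Taking $u_3=u_4=u_0$ and $u_{1,2}=-\varepsilon u_0\pm\sqrt{1-\varepsilon^2}\,w$, with a unit vector $w\perp u_0$, gives $v_b^*=4$.

The cut (1.3) for the pair $(1,2)$ reads

$$\tfrac12\|u_1+u_2\|^2+u_0^T(u_1+u_2)=2\varepsilon\big(\varepsilon\|s\|^2-u_0^Ts\big)\ge0.\tag{5.1}$$

Hence $u_0^Ts\le\varepsilon$ and $v_p^*\le2+2\varepsilon$. Now let $\varepsilon\to0$.

(iii) With $0<\varepsilon<1$, maximize $(1+x_3)^2$ subject to $x_1^2=x_2^2=x_3^2=1$ and $(x_1+x_2+\varepsilon(1+x_3))^2=0$. The point $(1,-1,-1)$ is feasible. With $s=(u_0+u_3)/2$, the relaxation maximizes $4\|s\|^2$ subject to $u_1+u_2=-2\varepsilon s$. The vectors used in (ii) give $v_b^*=4$. Here $u_0^Ts=\|s\|^2$, so (5.1) forces $s=0$, and $v_p^*=0$. □

We close with a remark on the quartic relaxations (5.7) and (5.8) of [7]. When their two lifted blocks are regarded as variables, as in the proof of [7, Proposition 5.2], the proof of Theorem 2.1 applies unchanged. It gives the factor $8/9$ whenever the quartic objective is nonnegative at $x=e$, with no sum-of-squares assumption.
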